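# Efficient Inference for Regularized Adaptive Enrichment with Many Subgroups or Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive enrichment trials use interim data to shift enrollment toward patients who benefit. Shao, Gong, Shen and Wei (2026) choose the shift by maximizing a power criterion with a Kullback–Leibler penalty. For two subgroups, they prove that a plug-in estimator of the treatment effect in the optimal trial population is asymptotically normal. We construct a new estimator of the same effect. With $N$ patients and $4+\eta$ outcome moments, it is asymptotically normal and efficient for any number $J=o(N)$ of subgroups of comparable size. The same holds for $d$ continuous covariates with Hölder smoothness $s>d/4$. For two subgroups, its variance is strictly smaller than that of the plug-in estimator whenever the interim decision contributes to the latter. The plug-in estimator can lose the $\sqrt N$ rate once $J\gg\sqrt N$. Both of our thresholds are optimal in order: under sequential designs with bounded enrichment, no estimator is uniformly $\sqrt N$-consistent when $J/N$ exceeds an explicit constant, or when $s<d/4$.

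## 1 Introduction

### 1.1 Motivation and contribution

When a treatment works better for some patients than for others, a randomized trial can gain power by changing whom it enrolls. Classical enrichment designs keep only the subgroup that looks best at an interim analysis. Shao, Gong, Shen and Wei (2026), hereafter SGSW, replace this rule by a smooth one that trades a standardized treatment effect against the Kullback–Leibler (KL) divergence from a baseline population. Their main result, Theorem 2, gives a normal limit for a plug-in estimator of the average treatment effect (ATE) in the optimal population.

SGSW also formulate designs for multiple subgroups and continuous covariates, but their theorem covers two subgroups. The restriction matters. The target is a nonlinear function of all subgroup means and variances, so estimation noise produces a bias of order $J/N$. The usual corrections for such a bias assume independent data, whereas here the Stage 2 sample size of each subgroup depends on its Stage 1 outcomes.

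On the methodological side, we keep the objective and the estimand of SGSW and change the final analysis. The estimand is determined by a moment generating function of two variables. We estimate this function by a product of differential operators, one per patient, which corrects the bias to all orders. A negligible pilot sample forecasts the interim decision, so that both stages can be weighted efficiently without reintroducing bias.

On the theoretical side, we prove the following.

1. The estimator is asymptotically normal, with valid Wald intervals, when $J=o(N)$ or $s>d/4$ (Theorem 2). The number of patients per subgroup may grow arbitrarily slowly. Our condition on the penalty is implied by that of SGSW.
2. Its variance is the efficiency bound, and we compute the excess variance of the plug-in estimator (Theorem 3).
3. The plug-in estimator can fail when $J\gg\sqrt N$ (Proposition 1). The condition $J=o(N)$ cannot be weakened to $J=O(N)$, and the exponent $d/4$ cannot be lowered (Theorem 4).

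### 1.2 Literature review

Much of the enrichment literature concerns testing after hard selection, among prespecified subgroups (Rosenblum and van der Laan, 2011) or along a biomarker (Simon and Simon, 2013; Stallard, 2023). Li et al. (2026a, 2026b) give unbiased estimators and confidence intervals conditional on the selected subpopulation. These works study other estimands. The closest earlier result is that of SGSW, to whom the objective, the estimand and the two-stage scheme are due. Related problems include inference on optimal policy values through softmax smoothing (Whitehouse et al., 2025) and ATE estimation with many strata (Zeng et al., 2024).

A second line of work estimates smooth functionals from independent data. Plug-in methods typically break down at dimension $\sqrt N$ (Cattaneo, Jansson and Ma, 2019). Unbiased estimation of Taylor terms goes back to Ibragimov, Nemirovski and Khasminskii (1986) and underlies higher-order influence functions (Robins et al., 2008). Koltchinskii and Li (2023) treat general functionals of finite smoothness. Chang and Kuchibhotla (2026) use U-statistics of growing order around a pilot estimate and reach dimension $o(N/\log^2N)$ for analytic functionals. Our estimator belongs to this family, and its product form resembles the Poisson estimators of Monte Carlo integration (see Jacob and Thiery, 2015). Our functionals are more special than those of Chang and Kuchibhotla, but we allow adaptive sampling and lose no logarithm.

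We borrow several further tools. Exponential tilting is due to Csiszár (1975). Weights that preserve a martingale structure are used in adaptive experiments by Hadad et al. (2021). The exponent $d/4$ is familiar from integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our lower bound uses moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999).

## 2 Problem setup for regularized enrichment

The trial enrolls $N$ patients. The first $\kappa N$ form Stage 1, where $\kappa\in(0,1)$ is fixed. For patient $i$ we record the covariate $X_i$, the stage $S_i$, the treatment $D_i$ and the outcome $Y_i=Y_i(D_i)$. Treatment is assigned by an independent fair coin. Let $\mathcal F_i$ be generated by the first $i$ records.

The baseline covariate distribution $Q$ is prespecified. We write $Pg=\int g\,dP$, and $\|\cdot\|_2$ for the norm of $L^2(Q)$. For any Stage 2 density $\rho$ we put $\rho_1\equiv1$ and $\rho_2=\rho$. Given $\mathcal F_{i-1}$, the covariate $X_i$ has $Q$-density $\hat\rho_{S_i}$, where $\hat\rho$ is computed from Stage 1.

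Let $\mu_a(x)$, $\nu_a(x)$ and $\sigma_a^2(x)$ be the mean, second moment and variance of $Y(a)$ given $X=x$. Put $\theta=(\mu_1,\mu_0,\nu_1,\nu_0)$. The conditional effect $\tau=\mu_1-\mu_0$ and the variance $V=2\sigma_1^2+2\sigma_0^2$ form the vector
$$T=(\tau,V)=\Upsilon(\theta),\qquad \Upsilon(z)=\big(z_1-z_2,\ 2(z_3-z_1^2)+2(z_4-z_2^2)\big).$$
For a fixed penalty $\lambda>0$, the SGSW objective and its feasible set are
$$M_T(P)=F(PT)-\lambda\,\mathrm{KL}(P\|Q),\qquad F(t,v)=\frac t{\sqrt v},\qquad \mathcal P_\kappa=\Big\{P\ll Q:\frac{dP}{dQ}\ge\kappa\Big\}.\tag{1}$$
The estimand is $\tau^*=P^*\tau$, where $P^*$ maximizes $M_T$ over $\mathcal P_\kappa$.

With subgroups $j=1,\dots,J$, let $\hat p$ maximize (1) with $T$ replaced by its Stage 1 estimate. Let $\hat\tau_j$ be the difference in means over both stages. The SGSW estimator is
$$\hat\tau^{\rm plug}=\sum_j\hat p_j\hat\tau_j.\tag{2}$$

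**Remark 1 (The result to be improved).** SGSW prove that $\sqrt N(\hat\tau^{\rm plug}-\tau^*)$ is asymptotically normal when $J=2$, the outcome law is fixed, and $\lambda$ exceeds a threshold $\tilde\lambda$. Regard $F(PT)$ and $M_T(P)$ as functions $F(p)$ and $M(p)$ of $p=P\{1\}$. Then $\lambda>\tilde\lambda$ says that $4\lambda>\sup[F'']_+$ on the feasible interval, and that $M'$ is positive at its left endpoint and negative at its right endpoint.

## 3 Proposed design and estimator

### 3.1 Oracle enrichment design

Let $Z(\beta)=Qe^{\beta\cdot T}$ for $\beta\in\mathbb R^2$. Lemma 1 shows that an interior maximizer $P^*$ has density $\omega=e^{\beta^*\cdot T}/Z(\beta^*)$, where $\beta^*$ solves
$$\lambda\beta=\nabla F\big(\nabla\log Z(\beta)\big).\tag{3}$$
Hence $\tau^*=\partial_1\log Z(\beta^*)$, and it is enough to estimate $Z$. The oracle Stage 2 density is $\rho=(\omega-\kappa)/(1-\kappa)$.

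Put $m=P^*T$, $\Sigma=\mathrm{Cov}_{P^*}(T)$, $H=\nabla^2F(m)$ and $\mathbf e=(1,0)^\top$. Define
$$u=(I-H\Sigma/\lambda)^{-1}\mathbf e,\qquad \ell(x)=u+\{u\cdot(T(x)-m)\}\beta^*,\qquad \psi=\ell(X)\cdot\Phi,\tag{4}$$
where
$$\Phi=(\Phi^\tau,\Phi^V)=\Big(2(2D-1)\{Y-\mu_D(X)\},\ 4\{Y-\mu_D(X)\}^2-4\sigma_D^2(X)\Big).$$
We write $\Phi_i$ and $\psi_i$ for the values at patient $i$. Let $\mathbb E_*$ denote expectation for a random patient of the oracle trial, in which $S=1$ with probability $\kappa$ and $X$ has density $\rho_S$. Set $\sigma_N^2=\mathbb E_*\psi^2$.

### 3.2 Proposed two-stage procedure

For subgroups with prevalences $q_j$, let $K(x,y)=\mathbf 1(x=y)/q_x$, and let $\Pi g(x)=\int K(x,y)g(y)\,dQ(y)$. Here $\Pi$ is the identity. Section 4 uses the same formulas with another kernel.

Fix a cube $\Theta\subset\mathbb R^4$ and a compact rectangle $\mathcal T\subset\mathbb R\times(0,\infty)$. They should contain fixed neighborhoods of the values of $\theta$ and $T$ permitted by Assumption 1 below. Clipping means projection onto these sets. For a function $\vartheta$ with values in $\mathbb R^4$, evaluated at $X_i$, let
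$$R_i(\vartheta)=2\big(D_i(Y_i-\vartheta_1),\ (1-D_i)(Y_i-\vartheta_2),\ D_i(Y_i^2-\vartheta_3),\ (1-D_i)(Y_i^2-\vartheta_4)\big).$$
The preliminary estimates from the first $n\le\kappa N$ patients are
$$\theta_n=\Pi\,\mathrm{clip}_\Theta\Big\{\frac1n\sum_{i\le n}K(\cdot,X_i)R_i(0)\Big\},\qquad T_n=\mathrm{clip}_{\mathcal T}\,\Upsilon(\theta_n).$$
For a $\mathcal T$-valued function $T'$, choose a maximizer $P'$ of $M_{T'}$ over $\mathcal P_\kappa$. Define a vector and a $Q$-density by
$$\beta[T']=\frac{\nabla F(P'T')}{\lambda},\qquad \rho[T']\propto\max\Big\{\delta,\ \frac1{1-\kappa}\Big(\frac{e^{\beta[T']\cdot T'}}{Qe^{\beta[T']\cdot T'}}-\kappa\Big)\Big\},\tag{5}$$
where $\delta>0$ is the small constant in the assumptions below.

**Stage 1.** *Enroll $\kappa N$ patients from $Q$. The first $n_0=\lceil\sqrt{NJ}\rceil$ form the pilot. Put $\tilde\theta=\theta_{n_0}$, $\tilde T=T_{n_0}$ and $\tilde\rho=\rho[\tilde T]$.*

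**After Stage 1.** *Let $\hat T$ consist of the clipped Stage 1 estimates of $(\tau_j,V_j)$ based on sample means and unbiased sample variances. Use any value in $\mathcal T$ where these are undefined. Put $\hat\rho=\rho[\hat T]$.*

**Stage 2.** *Enroll the remaining patients with $Q$-density $\hat\rho$.*

For fixed $J$, the clipping and the floor in (5) are inactive with probability tending to one, and the trial is then exactly that of SGSW (Lemma 2). The pilot enters only the analysis.

**After Stage 2.** *For $i>n_0$, put*
$$w_i(x)=\frac{\tilde\rho_{S_i}(x)}{\sum_{l>n_0}\tilde\rho_{S_l}(x)},\qquad \xi_i(x)=w_i(x)\frac{K(x,X_i)R_i(\tilde\theta)}{\hat\rho_{S_i}(X_i)}.$$
*For a smooth function $f$ of four variables, put*
$$\hat I(f)=\int\Big[\prod_{i>n_0}\{1+\xi_i(x)\cdot\nabla\}f\Big](\tilde\theta(x))\,dQ(x),\tag{6}$$
*where $\nabla$ acts only on the argument of $f$. Let $\hat Z(\beta)=\hat I(e^{\beta\cdot\Upsilon})$. Solve (3) with $\hat Z$ in place of $Z$, let $\hat\beta$ be the root nearest to $\beta[\hat T]$, and report*
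$$\hat\tau=\partial_1\log\hat Z(\hat\beta).$$
*If there is no such root, report zero.*

For subgroup $x$, only its own patients contribute to the product in (6). The product is a polynomial in four commuting variables and can be expanded one factor at a time.

To estimate the variance, compute $\hat\ell$ from (4) using $\hat\beta$, $\tilde T$, $\hat m=\nabla\log\hat Z(\hat\beta)$ and $\hat\Sigma=\nabla^2\log\hat Z(\hat\beta)$. With $\nabla\Upsilon$ the Jacobian, set
$$\hat\psi_i=\hat\ell(X_i)\cdot\nabla\Upsilon(\tilde\theta(X_i))R_i(\tilde\theta),\qquad \hat\sigma^2=\frac1N\sum_{i>n_0}\hat\psi_i^2.$$
The Wald interval is $\hat\tau\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt N$.

## 4 Generalization of the proposed procedure

### 4.1 Continuous covariates

For $X\in[0,1]^d$, divide the cube into $J\asymp N/\log N$ congruent cubes. Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto the functions that are polynomials of degree at most $\lfloor d/4\rfloor$ on each cube, and let $K$ be its kernel. Take $\hat T=T_{\kappa N}$, and leave the rest of Section 3.2 unchanged. The procedure does not require knowledge of the smoothness of $\theta$.

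### 4.2 Linear utility

For continuous covariates, SGSW replace $F$ by a linear utility and penalize only the Stage 2 distribution. With utility $\tau(x)$, this gives $\rho\propto e^{\tau/\lambda}$ and the target $Q[\omega\tau]$, where $\omega=\kappa+(1-\kappa)\rho$. For this design take $\hat\rho\propto e^{\mathbf e\cdot\hat T/\lambda}$ and $\tilde\rho\propto e^{\mathbf e\cdot\tilde T/\lambda}$, and report
$$\hat\tau^{\rm lin}=\kappa\,\partial_1\log\hat Z(0)+(1-\kappa)\,\partial_1\log\hat Z(\mathbf e/\lambda).$$

## 5 Theoretical investigation

We first study the enrollment rule, then the estimator, and finally the limits of what is possible. All proofs are in the Supplementary Materials.

The distributions may change with $N$, while $\kappa,\lambda,\eta,\delta,B,s,d$ stay fixed. Convergence along every such sequence is equivalent to uniform convergence over the distributions satisfying the assumptions.

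**Assumption 1 (Sampling and moments).** The law of $Y_i$ given $(\mathcal F_{i-1},X_i,D_i)$ depends only on $(X_i,D_i,S_i)$. Its mean and variance do not depend on the stage. Its variance is at least $\delta$, and its absolute moment of order $4+\eta$ is at most $B$, where $\eta>0$.

**Assumption 2 (Covariates).** One of the following holds.

- **(D)** $X\in\{1,\dots,J\}$ and $\min_jq_j\ge\delta/J$.
- **(C)** $X\in[0,1]^d$, the density of $Q$ lies in $[\delta,1/\delta]$, and $\theta$ has Hölder norm of order $s$ at most $B$.

**Assumption 3 (Regular oracle).** Some $P^*$ with $dP^*/dQ\ge\kappa+\delta$ satisfies
$$M_T(P^*)-M_T(P)\ge\delta|PT-P^*T|^2\quad\text{for all }P\in\mathcal P_\kappa.$$

Assumption 1 is the sampling model of SGSW, with the dependence on the past made explicit. Setting (D) imposes no relation between subgroups. Assumption 3 asks for an interior, nondegenerate maximum and does not require concavity. Our growth condition is
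$$J=o(N)\ \text{ in (D)},\qquad s>d/4\ \text{ in (C)}.\tag{G}$$

### 5.1 Theoretical properties of the enrollment rule

**Lemma 1 (The oracle design).**

(a) *Under Assumptions 1 and 3, $dP^*/dQ=e^{\beta^*\cdot T}/Z(\beta^*)$ with $\beta^*=\nabla F(m)/\lambda$. The matrix $I-H\Sigma/\lambda$ has a uniformly bounded inverse.*

(b) *Let $\Delta_T$ be the diameter of the range of $T$. Let $G_1$ and $G_2$ bound $|\nabla F|$ and $\|\nabla^2F\|$ on the convex hull of that range. Then Assumption 3 holds whenever*
$$0<\delta\le\min\{e^{-G_1\Delta_T/\lambda}-\kappa,\ \ 2\lambda/\Delta_T^2-G_2/2\}.$$

(c) *For $J=2$ and a fixed law, $\lambda>\tilde\lambda$ implies Assumption 3 for some $\delta>0$.*

Part (b) gives a sufficient lower bound on $\lambda$ that does not depend on the number of subgroups.

**Lemma 2 (Stability of the enrollment rule).** *Let Assumptions 1 and 3 hold. The densities $\rho[T']$ are uniformly bounded above and away from zero. If $\|T'-T\|_2\to0$, then $\beta[T']-\beta^*\to0$ and $\|\rho[T']-\rho\|_2\to0$. If $\|T'-T\|_\infty\to0$, then eventually*
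$$\frac{dP'}{dQ}=\frac{e^{\beta[T']\cdot T'}}{Qe^{\beta[T']\cdot T'}}=\kappa+(1-\kappa)\rho[T'].$$

Call a sequence of functions *regular* if it is bounded in supremum norm in (D), or in Hölder norm of order $s$ in (C). Under Assumptions 1–3 and (G), Lemma 2 and the consistency of $\hat T$ and $\tilde T$ (Section S1) give the following property.

> **(E)** The densities $\hat\rho$ and $\tilde\rho$ are uniformly bounded above and away from zero. For a nonrandom regular density $\rho$, we have $\|\hat\rho-\rho\|_2+\|\tilde\rho-\rho\|_2=o_p(1)$.

No rate of convergence is needed in (E).

### 5.2 Theoretical properties of the treatment effect estimator

Let $\mathcal E(c)$ be the class of entire functions on $\mathbb C^4$ with $|f(z)|\le ce^{c|z|^2}$.

**Theorem 1 (Linear expansion under adaptive enrollment).** *Let Assumptions 1 and 2, (G) and (E) hold, and put $\omega=\kappa+(1-\kappa)\rho$. For every $c>0$,*
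$$\sup_{f\in\mathcal E(c)}N\,\mathbb E\Big|\hat I(f)-Qf(\theta)-\frac1N\sum_{i=1}^N\frac{\nabla f(\theta(X_i))\cdot R_i(\theta)}{\omega(X_i)}\Big|^2\longrightarrow0.$$

Since $\Upsilon$ is quadratic, the functions $e^{\beta\cdot\Upsilon}$ lie in such a class. This leads to the main result.

**Theorem 2 (Asymptotic normality of the ATE estimator).** *Under Assumptions 1–3 and (G),*
$$\sqrt N(\hat\tau-\tau^*)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1),\qquad \hat\sigma^2=\sigma_N^2+o_p(1).$$
*If $\sigma_N\to\sigma$, then $\sqrt N(\hat\tau-\tau^*)\rightsquigarrow N(0,\sigma^2)$. If $\liminf\sigma_N>0$, the coverage of the Wald interval tends to $1-\alpha$.*

**Corollary 1 (Linear utility).** *Let Assumptions 1 and 2 and (G) hold. For every $\lambda>0$, the estimator $\hat\tau^{\rm lin}$ is asymptotically linear and normal, with influence function*
$$\Big\{1+\frac{(1-\kappa)\rho(X)\,(\tau(X)-Q[\rho\tau])}{\lambda\,\omega(X)}\Big\}\Phi^\tau.$$

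To state the efficiency bound in the nonparametric model for the outcomes, let $\psi^\circ$ be $\psi\mathbf 1(|\psi|\le N^{1/4})$ minus its conditional mean given $(X,D)$. Let $\mathbb P_h$ be the law of the trial after the conditional outcome law is multiplied by $1+h\psi^\circ/\sqrt N$. Let $\tau_h^*$ be the resulting estimand. No smoothness is imposed on these perturbations.

**Theorem 3 (Efficiency).** *Let Assumptions 1–3 and (G) hold, and let the outcome laws be the same in both stages.*

(a) *Let $\sigma_N\to\sigma>0$. Suppose that, for an estimator $\check\tau$, the variable $\sqrt N(\check\tau-\tau_h^*)$ has the same limit law under $\mathbb P_h$ for every $h\in\mathbb R$. Then this law is the convolution of $N(0,\sigma^2)$ with another law. For $\hat\tau$, the limit is $N(0,\sigma^2)$ for every $h$.*

(b) *In (D), with $J$ and the distributions fixed, $\sqrt N(\hat\tau^{\rm plug}-\tau^*)$ is asymptotically normal with mean zero and variance*
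$$\mathbb E_*\psi^2+\mathbb E_*\Big[\Big(\frac{\omega(X)}\kappa-1\Big)(\psi-\Phi^\tau)^2\Big].$$

The excess in (b) is positive unless $\psi=\Phi^\tau$, that is, unless the term that SGSW attribute to the interim decision vanishes. For example, their clear-gap scenario has effects $(0,0.4)$, normal outcomes with unit variance, and $q_1=\kappa=1/2$. At $\lambda=0.21$, the formulas give an asymptotic variance of about $5.20$ for the plug-in estimator and $4.74$ for ours.

### 5.3 Limits of root-$N$ inference

**Proposition 1 (Bias of the plug-in estimator).** *Let $J$ be even and $q_j=1/J$. Let $Y(0)\sim N(0,1)$ and $Y(1)\sim N(\tau_j,1)$ in subgroup $j$, where $\tau_j=1+t$ for half of the subgroups and $\tau_j=1-t$ for the rest. Fix $t\in(0,1)$ small enough for Lemma 1(b) to apply. If $J/\sqrt N\to\infty$ and $J\le N^{3/4}$, then*
$$\frac NJ(\hat\tau^{\rm plug}-\tau^*)\xrightarrow{\ p\ }\frac{\tau^*\Sigma_{11}}{8\kappa\lambda^2}>0.$$

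The limit does not depend on $J$, so $\sqrt N(\hat\tau^{\rm plug}-\tau^*)\to\infty$ in probability. Theorem 2 applies in this example.

Call a design *$C_0$-bounded* if each $X_i$ has conditional $Q$-density at most $C_0$ given the past. Enrollment and treatment probabilities may otherwise be updated arbitrarily after every patient. The design of Section 3 is $C_0$-bounded for some $C_0$.

**Theorem 4 (Optimality of the thresholds).** *Fix $C_0\ge1$, $\delta<\min(1/2,1-\kappa)$ and a sufficiently large $B$. Let $\mathcal M_N$ be the set of outcome laws satisfying Assumptions 1–3 with uniform $Q$. Suppose that either*

- *(D) holds with $J\ge\gamma N$ for a constant $\gamma>16\lambda C_0$, or*
- *(C) holds with $s<d/4$.*

*Then, for every sequence of $C_0$-bounded designs and estimators $\check\tau$, and every $t>0$,*
$$\liminf_{N\to\infty}\ \sup_{\mathcal M_N}\ \mathbb P\big(\sqrt N|\check\tau-\tau^*|>t\big)\ge\frac13.$$

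## 6 Discussion

Regularized enrichment supports efficient Wald inference as soon as the expected size of the smallest subgroup tends to infinity. The barrier at $J\asymp\sqrt N$ belongs to the plug-in analysis, while the barrier at $J\asymp N$ belongs to the problem.

Several questions remain open. We have not settled the case $s=d/4$, or the case where $J/N$ tends to a small positive constant. Like the theorem of SGSW, Theorem 2 assumes a known baseline population, a fixed penalty and an interior optimum. Our results are asymptotic, and we have not assessed finite-sample performance.

# Supplementary Materials

Throughout, $C$ denotes a constant that does not depend on $N$. The notation $|\cdot|$ is the Euclidean norm of a vector or tensor.

## S1 Preliminary bounds

Assume (G). In (C) we may decrease $s$ so that $d/4<s\le\lfloor d/4\rfloor+1$. Put $b_N=0$ in (D) and $b_N=J^{-s/d}$ in (C). In both settings $J=o(N)$ and $b_N=o(N^{-1/4})$. Moreover,
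$$\int K(x,y)^2\,dQ(y)\le CJ,\qquad \|\Pi g\|_\infty\le C\|g\|_\infty,\qquad \|g-\Pi g\|_\infty\le Cb_N\ \text{ for regular }g.\tag{S1}$$
These bounds are immediate in (D). In (C), equivalence of norms gives $\sup_Ap^2\le CJ\int_Ap^2\,dQ$ for polynomials $p$ of the given degree on a cell $A$, which is the first bound. Cauchy–Schwarz on that cell gives the second. Applying the second to $g$ minus its cellwise Taylor polynomial gives the third. We also use the fact that smooth functions of regular functions are regular.

Clipping and $\Pi$ are contractions in $L^2(Q)$, so (S1) gives
$$\|\theta_n\|_\infty\le C,\qquad \mathbb E\|\theta_n-\theta\|_2^2\le C(J/n+b_N^2).$$
Since $J/n_0\to0$, the estimates $\tilde\theta$, $\tilde T$ and $T_{\kappa N}$ are consistent in $L^2(Q)$. So is $\hat T$ in (D). Indeed, every Stage 1 subgroup-arm count is binomial with mean at least $\delta\kappa N/(2J)\to\infty$. Chebyshev's inequality and clipping then give $\max_j\mathbb E|\hat T(j)-T(j)|^2\to0$.

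Fix a closed ball in $\mathbb R^2$ containing the unit neighborhoods of $0$, $\mathbf e/\lambda$ and $\nabla F(\mathcal T)/\lambda$. Let $\|\cdot\|_*$ be the $C^2$ norm on this ball. For a random entire function $\Delta$ on $\mathbb C^2$, Cauchy's formula on a larger torus and Cauchy–Schwarz give
$$\mathbb E\|\Delta\|_*^2\le C\sup_{\beta\in\mathbb C^2,\ |\beta|\le C}\mathbb E|\Delta(\beta)|^2.\tag{S2}$$

## S2 The optimization problem

Let $T'$ be $\mathcal T$-valued. A maximizer $P'$ of $M_{T'}$ exists, because sublevel sets of the KL divergence are weakly compact in $L^1(Q)$, the divergence is weakly lower semicontinuous, and $P\mapsto PT'$ is weakly continuous.

Put $\beta'=\nabla F(P'T')/\lambda$, and let $P^\dagger$ have density proportional to $e^{\beta'\cdot T'}$. Compare $P'$ with $(1-t)P'+tP$, use convexity of the divergence, and let $t\downarrow0$. This shows that $P'$ maximizes
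$$\beta'\cdot PT'-\mathrm{KL}(P\|Q)=\log Qe^{\beta'\cdot T'}-\mathrm{KL}(P\|P^\dagger)$$
over $\mathcal P_\kappa$. Using convexity once more,
$$P'=P^\dagger\quad\text{whenever }(1-t)P'+tP^\dagger\in\mathcal P_\kappa\text{ for some }t\in(0,1].\tag{S3}$$

**Proof of Lemma 1.** (a) The form of $P^*$ follows from (S3). For any tilt $P^*$ whose parameter solves (3), direct substitution gives
$$M_T(P^*)-M_T(P)=\lambda\,\mathrm{KL}(P\|P^*)-\{F(PT)-F(m)-\nabla F(m)\cdot(PT-m)\}.\tag{S4}$$
Take for $P$ the tilt at $\beta^*+tv$, which is feasible for small $t$. The terms of order $t^2$ in Assumption 3 give
$$\lambda v^\top\Sigma v-v^\top\Sigma H\Sigma v\ge2\delta|\Sigma v|^2.$$
Put $W=\lambda I-\Sigma^{1/2}H\Sigma^{1/2}$. Then $y^\top Wy\ge2\delta|\Sigma^{1/2}y|^2$ on the range of $\Sigma$. This extends to all $y$, because $W$ is symmetric and acts as $\lambda I$ on the kernel of $\Sigma$. Therefore
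$$\lambda|y|^2\le y^\top Wy+\|H\|\,|\Sigma^{1/2}y|^2\le\{1+\|H\|/(2\delta)\}\,y^\top Wy.$$
So $W^{-1}$ is bounded, and so is $(I-H\Sigma/\lambda)^{-1}=I+H\Sigma^{1/2}W^{-1}\Sigma^{1/2}$.

(b) Brouwer's theorem gives a solution of (3) with $|\beta^*|\le G_1/\lambda$. Its tilt has density at least $e^{-G_1\Delta_T/\lambda}$. Pinsker's inequality gives $|PT-m|^2\le\Delta_T^2\,\mathrm{KL}(P\|P^*)/2$. The term in braces in (S4) is at most $G_2|PT-m|^2/2$, and the claim follows.

(c) By Remark 1, the maximizer is interior and $M''(p)=F''(p)-\lambda/\{p(1-p)\}\le\sup[F'']_+-4\lambda<0$. Also $|PT-P^*T|=|p-p^*|\,|T(1)-T(2)|$. Together these give Assumption 3. ∎

**Proof of Lemma 2.** The bounds on $\rho[T']$ hold because $T'$ and $\beta[T']$ are bounded. Since $M_{T'}(P')\ge M_{T'}(Q)$, we have $\mathrm{KL}(P'\|Q)\le C$. The entropy inequality gives
$$P'|T'-T|\le t^{-1}\{C+\log Qe^{t|T'-T|}\}\qquad(t>0).$$
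Letting $N\to\infty$ and then $t\to\infty$ shows that $P'|T'-T|\to0$. Also $P^*|T'-T|\to0$, because $\omega$ is bounded. Thus
$$M_T(P')\ge M_{T'}(P')-o(1)\ge M_{T'}(P^*)-o(1)\ge M_T(P^*)-o(1).$$
Assumption 3 gives $P'T-m\to0$. Hence $P'T'-m\to0$ and $\beta[T']-\beta^*\to0$. Since $\rho\ge\delta/(1-\kappa)>\delta$, formula (5) gives
$$\|\rho[T']-\rho\|_2\le C(|\beta[T']-\beta^*|+\|T'-T\|_2)\to0.$$
If $\|T'-T\|_\infty\to0$, then $dP^\dagger/dQ-\omega\to0$ uniformly. So eventually $P^\dagger$ is feasible and the floor is inactive. Now apply (S3). ∎

We next differentiate the estimand with respect to $Z$. Define the linear functional
$$L(\Delta)=u\cdot\{\nabla\Delta(\beta^*)-m\Delta(\beta^*)\}/Z(\beta^*),$$
which is bounded in $\|\cdot\|_*$. For $v\in\mathbb R^2$, differentiation gives
$$L\big(\beta\mapsto e^{\beta\cdot T(x)}\beta\cdot v\big)=\omega(x)\,\ell(x)\cdot v.\tag{S5}$$

**Lemma 3.** *Under Assumptions 1 and 3, there are constants $c_0,r_0>0$ with the following properties.*

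(a) *If $\|Z'-Z\|_*\le c_0$, then equation (3) for $Z'$ has exactly one root $\beta_{Z'}$ within distance $r_0$ of $\beta^*$, and $|\beta_{Z'}-\beta^*|\le C\|Z'-Z\|_*$.*

(b) *Put $\Psi(Z')=\partial_1\log Z'(\beta_{Z'})$. For $Z',Z''$ as in (a),*
$$|\Psi(Z')-\Psi(Z'')-L(Z'-Z'')|\le C(\|Z'-Z\|_*+\|Z''-Z\|_*)\,\|Z'-Z''\|_*.$$

(c) *If $\|T'-T\|_\infty\to0$ and $Z'=Qe^{\beta\cdot T'}$, then eventually $P'$ is unique, $\beta[T']=\beta_{Z'}$, and*
$$\mathbf e\cdot P'T'=\Psi(Z')=\tau^*+P^*[\ell\cdot(T'-T)]+O(\|T'-T\|_\infty^2).$$

*Proof.* (a) Put $\Gamma(\beta)=\beta-\nabla F(\nabla\log Z'(\beta))/\lambda$ and $A=I-H\Sigma/\lambda$. Near $\beta^*$, the function $Z$ is bounded away from zero and has bounded derivatives up to order three. Hence
$$|\Gamma(\beta^*)|\le C\|Z'-Z\|_*,\qquad \|\nabla\Gamma(\beta)-A\|\le C(|\beta-\beta^*|+\|Z'-Z\|_*).$$
Choose $r_0$ small and then $c_0$ small. By Lemma 1(a), the map $\beta\mapsto\beta-A^{-1}\Gamma(\beta)$ sends the closed ball of radius $r_0$ about $\beta^*$ into itself and is a contraction with constant $1/2$. This proves (a).

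(b) Put $\Delta=Z'-Z''$, $Z_t=Z''+t\Delta$ and $\beta_t=\beta_{Z_t}$. By the implicit function theorem, $\beta_t$ is continuously differentiable. Let $m_t$ and $\Sigma_t$ be the gradient and Hessian of $\log Z_t$ at $\beta_t$, and let $H_t=\nabla^2F(m_t)$. Then
$$\dot m_t=\frac{\nabla\Delta(\beta_t)-m_t\Delta(\beta_t)}{Z_t(\beta_t)}+\Sigma_t\dot\beta_t,\qquad \lambda\dot\beta_t=H_t\dot m_t.$$
So $\dot m_t$ equals $(I-\Sigma_tH_t/\lambda)^{-1}$ times the displayed fraction. Each of $\beta_t,m_t,\Sigma_t,H_t,Z_t(\beta_t)$ lies within $C\|Z_t-Z\|_*$ of its value at $Z$. Thus $|\mathbf e\cdot\dot m_t-L(\Delta)|\le C\|Z_t-Z\|_*\|\Delta\|_*$. Integrate over $t\in[0,1]$.

(c) By Lemma 2, every maximizer is eventually a tilt whose parameter is close to $\beta^*$ and solves (3) for $Z'$. Part (a) gives uniqueness. In the norm $\|\cdot\|_*$,
$$Z'-Z=Q[e^{\beta\cdot T}\beta\cdot(T'-T)]+O(\|T'-T\|_\infty^2).$$
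Now apply (b) and (S5). ∎

## S3 Proof of Theorem 1

All bounds are uniform over $f\in\mathcal E(c)$. Put $\mathcal I=\{n_0+1,\dots,N\}$, $\bar\theta=\Pi\theta$, $r=\bar\theta-\tilde\theta$ and $g=\nabla f(\theta)$. The functions $\tilde\theta$, $r$ and $w_i$ are $\mathcal F_{n_0}$-measurable, and
$$|\tilde\theta|+|r|\le C,\qquad 0\le w_i\le C/N,\qquad \sum_{i\in\mathcal I}w_i=1.$$

**Step 1: the increments.** Since $\Pi\tilde\theta=\tilde\theta$, we have $\mathbb E[\xi_i(x)\mid\mathcal F_{i-1}]=w_i(x)r(x)$. Put $\varepsilon_i=\xi_i-w_ir$. By (S1), (E) and the moment bound,
$$\mathbb E[|\varepsilon_i(x)|^2\mid\mathcal F_{i-1}]\le v:=CJ/N^2.\tag{S6}$$
For an $\mathcal F_{i-1}$-measurable function $G$,
$$Q[\xi_i\cdot G]=\Pi(w_iG)(X_i)\cdot R_i(\tilde\theta)/\hat\rho_{S_i}(X_i).\tag{S7}$$
Since $\Pi$ is a contraction, this gives a second bound, free of $J$:
$$\mathbb E\big[|Q[\varepsilon_i\cdot G]|^2\mid\mathcal F_{i-1}\big]\le C\|G\|_2^2/N^2.\tag{S8}$$

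Fix $x$. For each $A\subset\mathcal I$, let $c_A$ be a bounded, $\mathcal F_{n_0}$-measurable, vector-valued multilinear form in the arguments $\varepsilon_A=(\varepsilon_i(x))_{i\in A}$. We claim that
$$\mathbb E\Big[\Big|\sum_Ac_A[\varepsilon_A]\Big|^2\,\Big|\,\mathcal F_{n_0}\Big]\le\sum_Av^{|A|}|c_A|^2.\tag{S9}$$
Let $l$ be the largest index that occurs, and write the sum as $U+U'\varepsilon_l(x)$. Here $U$ and the matrix $U'$ are sums of the same type over smaller indices, so they are $\mathcal F_{l-1}$-measurable. The cross term has conditional mean zero. By (S6), the second moment given $\mathcal F_{l-1}$ is at most $|U|^2+v|U'|^2$. Induction on $l$ proves (S9).

**Step 2: the nonrandom factors.** Let $|z|\le C$ and $k\ge1$. Cauchy's estimate on the polydisc of radius $\sqrt k$ bounds each partial derivative of $f$ of order $k$ at $z$ by $k!\,k^{-k/2}ce^{c(C+2\sqrt k)^2}$. Since $k!\le k^k$, we obtain
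$$|\nabla^kf(z)|\le C^{k+1}\sqrt{k!}\qquad(k\ge0).\tag{S10}$$
For fixed $x$ and $A\subset\mathcal I$, put
$$\mathcal D_A=\prod_{l\in A}(1+w_l\,r\cdot\nabla)=\sum_{n\ge0}e_n(A)(r\cdot\nabla)^n,$$
where $e_n(A)$ is the $n$th elementary symmetric polynomial in $(w_l)_{l\in A}$. The number $n!\,e_n(A)$ is the probability that $n$ independent draws from the distribution $(w_l)_{l\in\mathcal I}$ are distinct and lie in $A$. In particular $0\le e_n(A)\le1/n!$. Using (S10) and $(n+k)!\le2^{n+k}n!\,k!$,
$$|\nabla^k\mathcal D_Af(\tilde\theta)|\le\sum_{n\ge0}\frac{C^{n+k+1}\sqrt{(n+k)!}}{n!}\le C^{k+1}\sqrt{k!}.\tag{S11}$$
If $A$ omits at most one index of $\mathcal I$, a union bound gives $1-n!\,e_n(A)\le Cn^2/N$. Comparing with the Taylor series about $\tilde\theta$ and using (S10), we get for such $A$
$$|\mathcal D_Af(\tilde\theta)-f(\bar\theta)|+|\mathcal D_A\nabla f(\tilde\theta)-\nabla f(\bar\theta)|\le C/N.\tag{S12}$$

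**Step 3: a martingale decomposition.** Telescoping the product in (6) gives the exact identity
$$\hat I(f)=Q[\mathcal D_{\mathcal I}f(\tilde\theta)]+\sum_{i\in\mathcal I}Q[\varepsilon_i\cdot G_i],\tag{S13}$$
where
$$G_i=\Big[\prod_{n_0<l<i}(1+\xi_l\cdot\nabla)\prod_{l>i}(1+w_lr\cdot\nabla)\,\nabla f\Big](\tilde\theta).$$
The function $G_i$ is $\mathcal F_{i-1}$-measurable, because the pilot has already fixed the future weights. Substituting $\xi_l=w_lr+\varepsilon_l$ gives
$$G_i=\sum_{A\subset\{n_0+1,\dots,i-1\}}\Big[\prod_{l\in A}(\varepsilon_l\cdot\nabla)\ \mathcal D_{\mathcal I\setminus(A\cup\{i\})}\nabla f\Big](\tilde\theta).$$
By (S9) and (S11), at each $x$ the sum over nonempty $A$ has second moment at most
$$\sum_{k\ge1}\binom Nk\Big(\frac{CJ}{N^2}\Big)^kC^{2k+4}(k+1)!\le C\sum_{k\ge1}(k+1)\Big(\frac{CJ}N\Big)^k\le\frac{CJ}N$$
for large $N$. By (S12) and (S1), the term with $A=\varnothing$ lies within $C(N^{-1}+b_N)$ of $g$. Orthogonality of martingale differences and (S8) now give
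$$\mathbb E\Big|\sum_{i\in\mathcal I}Q[\varepsilon_i\cdot(G_i-g)]\Big|^2\le\frac CN\Big(\frac JN+b_N^2\Big)=o(1/N).\tag{S14}$$

**Step 4: the bias.** By (S12), Taylor's formula and the orthogonality of $\Pi$,
$$Q[\mathcal D_{\mathcal I}f(\tilde\theta)]-Qf(\theta)=Q[(g-\Pi g)\cdot(\Pi\theta-\theta)]+O(b_N^2+N^{-1})=o(N^{-1/2}).\tag{S15}$$
The last step uses that $g$ is regular. The bound is deterministic.

**Step 5: the linear term.** Suppose $S_i=t$. Then
$$\frac{\Pi(Nw_ig)}{\hat\rho_t}-\frac g\omega=\frac1{\hat\rho_t}\Big\{\Pi\Big[\Big(Nw_i-\frac{\rho_t}\omega\Big)g\Big]+(\Pi-I)\frac{\rho_tg}\omega+(\rho_t-\hat\rho_t)\frac g\omega\Big\}.$$
We have $\|Nw_i-\rho_t/\omega\|_2\le C(\|\tilde\rho-\rho\|_2+n_0/N)$, and $\rho_tg/\omega$ is regular. By (E) and (S1), the expected squared $L^2(Q)$ norm of the display tends to zero. Also $|R_i(\tilde\theta)-R_i(\theta)|\le2|\tilde\theta-\theta|(X_i)$. Hence (S7) gives
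$$\max_{i\in\mathcal I}\ \mathbb E\Big|N\,Q[\xi_i\cdot g]-\frac{g(X_i)\cdot R_i(\theta)}{\omega(X_i)}\Big|^2\to0.$$
The second term has conditional mean zero given $\mathcal F_{i-1}$. Conditional centering therefore yields the same conclusion with $\varepsilon_i$ in place of $\xi_i$. By orthogonality,
$$\mathbb E\Big|\sum_{i\in\mathcal I}Q[\varepsilon_i\cdot g]-\frac1N\sum_{i\in\mathcal I}\frac{g(X_i)\cdot R_i(\theta)}{\omega(X_i)}\Big|^2=o(1/N).$$
The pilot terms missing from the last sum have total second moment $O(n_0/N^2)=o(1/N)$. Combining this with (S13)–(S15) proves the theorem. ∎

## S4 Proofs of Theorem 2 and Corollary 1

For complex $\beta$ in a bounded set, the functions $e^{\beta\cdot\Upsilon}$ lie in one class $\mathcal E(c)$. Direct calculation gives $\nabla\Upsilon(\theta(X_i))R_i(\theta)=\Phi_i$. Put
$$\Delta_N(\beta)=\frac1N\sum_{i=1}^N\frac{e^{\beta\cdot T(X_i)}\,\beta\cdot\Phi_i}{\omega(X_i)}.$$
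The functions $\hat Z$, $Z$ and $\Delta_N$ are entire. Theorem 1, martingale orthogonality and (S2) give
$$\|\hat Z-Z-\Delta_N\|_*=o_p(N^{-1/2}),\qquad \|\Delta_N\|_*=O_p(N^{-1/2}).\tag{S16}$$
By Lemmas 2 and 3(a), both $\beta[\hat T]$ and $\beta_{\hat Z}$ equal $\beta^*+o_p(1)$, and every other root lies at distance at least $r_0$ from $\beta^*$. So $\hat\tau=\Psi(\hat Z)$ with probability tending to one. Lemma 3(b) and (S5) yield
$$\hat\tau-\tau^*=L(\Delta_N)+o_p(N^{-1/2})=\frac1N\sum_{i=1}^N\psi_i+o_p(N^{-1/2}).$$

The $\psi_i$ are martingale differences with bounded conditional moments of order $2+\eta/2$. Furthermore,
$$\frac1N\sum_i\mathbb E[\psi_i^2\mid\mathcal F_{i-1}]=\sigma_N^2+O(\|\hat\rho-\rho\|_2).$$
If a martingale difference array satisfies Lyapunov's condition and its summed conditional variances tend in probability to a constant $\sigma^2$, then its sum tends in law to $N(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1). This gives the normal limit.

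The differences $\psi_i^2-\mathbb E[\psi_i^2\mid\mathcal F_{i-1}]$ are bounded in $L^{1+\eta/4}$, so their average tends to zero by truncation. Thus $N^{-1}\sum\psi_i^2=\sigma_N^2+o_p(1)$. By (S16) and Lemma 1(a), the estimates of $\beta^*$, $m$ and $u$ are consistent. Hence, with probability tending to one and uniformly in $i$,
$$|\hat\psi_i-\psi_i|\le C(1+Y_i^2)\{|\tilde\theta-\theta|(X_i)+o_p(1)\}.$$
Conditioning on the pilot shows that $N^{-1}\sum_{i>n_0}(\hat\psi_i-\psi_i)^2=o_p(1)$. Since $n_0/N\to0$, we get $\hat\sigma^2=\sigma_N^2+o_p(1)$. The coverage statement follows by passing to subsequences along which the bounded sequence $\sigma_N$ converges. This proves Theorem 2.

For Corollary 1, property (E) follows directly from Section S1, so (S16) holds. Linearizing $\partial_1\log\hat Z$ at $0$ and at $\mathbf e/\lambda$ gives the influence functions
$$\Phi^\tau/\omega\qquad\text{and}\qquad \rho\,\{1+(\tau-Q[\rho\tau])/\lambda\}\,\Phi^\tau/\omega.$$
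Add these with weights $\kappa$ and $1-\kappa$, and apply the same central limit theorem. ∎

## S5 Proof of Theorem 3

(a) We follow the argument for the convolution theorem of Hájek (1970). We have $|\psi^\circ|\le2N^{1/4}$, and the moment bound gives $\mathbb E[(\psi^\circ-\psi)^2\mid X,D]\to0$ uniformly. Enrollment and treatment probabilities cancel from the likelihood ratio. With $W_N=N^{-1/2}\sum\psi_i$, under $\mathbb P_0$,
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\sum_i\log\Big(1+\frac{h\psi_i^\circ}{\sqrt N}\Big)=hW_N-\frac{h^2\sigma^2}2+o_p(1).$$
The perturbed conditional moments satisfy $T_h-T=hN^{-1/2}\mathbb E[\Phi\psi\mid X]+o(N^{-1/2})$ uniformly. Lemma 3(c) gives $\sqrt N(\tau_h^*-\tau^*)\to h\sigma^2$. The claim about $\hat\tau$ now follows from Theorem 2 and Le Cam's third lemma.

Along a subsequence, $(\sqrt N(\check\tau-\tau^*),W_N)\rightsquigarrow(U,W)$ under $\mathbb P_0$. The same lemma and the hypothesis on $\check\tau$ give
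$$\mathbb Ee^{itU+hW-h^2\sigma^2/2}=e^{ith\sigma^2}\,\mathbb Ee^{itU}.$$
Both sides are entire in $h$. Taking $h=i(y-t)$ gives
$$\mathbb Ee^{it(U-W)+iyW}=e^{-y^2\sigma^2/2}\,e^{t^2\sigma^2/2}\,\mathbb Ee^{itU}.$$
So $U-W$ is independent of $W\sim N(0,\sigma^2)$, which proves (a).

(b) For fixed $J$, the usual expansions of sample moments give
$$\hat T(j)-T(j)=\frac1{\kappa Nq_j}\sum_{S_i=1,\,X_i=j}\Phi_i+o_p(N^{-1/2}),\qquad \hat\tau_j-\tau_j=\frac1{Nq_j\omega(j)}\sum_{X_i=j}\Phi_i^\tau+o_p(N^{-1/2}).$$
Write
$$\hat\tau^{\rm plug}=\sum_j\hat p_j\,\mathbf e\cdot\hat T(j)+\sum_j\hat p_j\{\hat\tau_j-\mathbf e\cdot\hat T(j)\},$$
and apply Lemma 3(c) to the first sum. With $\chi=\mathbf 1(S=1)\,\omega(X)/\kappa$, the influence function is
$$\chi\psi+(1-\chi)\Phi^\tau=\psi+(\chi-1)(\psi-\Phi^\tau).$$
In the oracle trial, $S=1$ has probability $\kappa/\omega(X)$ given $(X,D,Y)$. So $\chi$ has conditional mean $1$ and conditional variance $\omega(X)/\kappa-1$. The martingale central limit theorem completes the proof. ∎

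## S6 Proof of Proposition 1

Put $r_N=J/(\kappa N)$ and $\epsilon=(J\log N/N)^{1/2}$. Both $\epsilon^3$ and $N^{-1/2}$ are $o(r_N)$.

**The interim weights.** Let $z_j$ be the error of the Stage 1 estimate of $T(j)$ before clipping. Binomial, normal and chi-squared tail bounds show that all Stage 1 subgroup-arm counts equal $\{1+O_p(\epsilon)\}/(2r_N)$ uniformly, and that $\max_j|z_j|=O_p(\epsilon)$. So with probability tending to one, clipping is inactive and Lemma 3(c) applies.

Given the counts, the $z_j$ are independent and centered. Their covariance is $\{1+o_p(1)\}r_N\Omega$ with $\Omega=\mathrm{diag}(4,32)$, and their fourth moments are $O_p(r_N^2)$, uniformly in $j$. Over each half of the subgroups, $z_j$ therefore averages to $O_p(N^{-1/2})$, and $z_jz_j^\top$ averages to $r_N\Omega+o_p(r_N)$. By Taylor's formula, the average of $e^{\beta\cdot z_j}$ over each half is
$$1+r_N\beta^\top\Omega\beta/2+o_p(r_N)\quad\text{in }\|\cdot\|_*.\tag{S17}$$
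Thus $Qe^{\beta\cdot\hat T}=Z(\beta)(1+r_N\beta^\top\Omega\beta/2)+o_p(r_N)$. Lemma 3 gives $\beta[\hat T]=\beta^*+O_p(r_N)$ and
$$\sum_j\hat p_j\,\mathbf e\cdot\hat T(j)=\tau^*+r_Nu^\top\Omega\beta^*+o_p(r_N).$$
Taking the gradient of (S17) gives $\sum_j\hat p_jz_j=r_N\Omega\beta^*+o_p(r_N)$. Subtracting its first coordinate,
$$\sum_j\hat p_j\tau_j-\tau^*=r_N(u-\mathbf e)^\top\Omega\beta^*+o_p(r_N).$$
Since $V\equiv4$, we have $u=(1,-\Sigma_{11}/(16\lambda))^\top$ and $\beta_2^*=-\tau^*/(16\lambda)$. The leading term is therefore $r_N\tau^*\Sigma_{11}/(8\lambda^2)$.

**The outcome errors.** It remains to show that $\sum_j\hat p_j(\hat\tau_j-\tau_j)=o_p(r_N)$. By Lemma 2 we may take $\hat p_j=\{\kappa+(1-\kappa)\hat\rho(j)\}/J$. Fix an arm. Let $n_j$ be its total count in subgroup $j$, let $U_j$ be the corresponding sum of centered outcomes, and put $B_j=n_j-N\hat p_j/2$.

The same tail bounds, applied stage by stage, give $\max_j(|U_j|+|B_j|)=O_p(\epsilon N/J)$. Also $\hat p_j=p_j^*\{1+O_p(\epsilon)\}$ uniformly, where $p_j^*=\omega(j)/J$. Hence
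$$\sum_j\frac{\hat p_jU_j}{n_j}=\frac2N\sum_jU_j-\frac4{N^2}\sum_j\frac{U_jB_j}{p_j^*}+O_p(\epsilon^3).$$
The first term is $O_p(N^{-1/2})$.

The variables $U_j$ and $B_j$ are terminal values of martingales $U_{j,i}$ and $B_{j,i}$. Their product is also a martingale, because the outcome errors are centered given the covariate, the arm and the past. Each subgroup has enrollment probability at most $C/J$. So the $i$th increment of $\sum_jU_{j,i}B_{j,i}/p_j^*$ has conditional second moment at most
$$CJ\sum_j(U_{j,i-1}^2+B_{j,i-1}^2)+CJ^2,$$
whose expectation is $O(JN)$. The second term is therefore $O_p(\sqrt J/N)=o_p(r_N)$. ∎

## S7 Proof of Theorem 4

**Step 1: a family of laws.** For a small function $g$, let $Y(1)\in\{-1,1\}$ have mean $g(X)$. Let $Y(0)$ be independent and uniform on $\{-2,0\}$. Then $T_g=(1+g,\,4-2g^2)$. Write $Z_g$ and $\tau_g^*$ for the corresponding generating function and estimand. By Lemma 1(b), Assumptions 1 and 3 hold eventually if $\|g\|_\infty\to0$.

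We apply Lemma 3 at $g=0$. There $P^*=Q$, $u=\mathbf e$ and $\beta^*=(1/(2\lambda),-1/(16\lambda))$. Therefore $\tau_g^*=\Psi(Z_g)$ for small $g$, and
$$L(Z_g)=Q\,h(g),\qquad h(y)=y\exp\Big(\frac y{2\lambda}+\frac{y^2}{8\lambda}\Big)=\sum_kh_ky^k,\qquad h_{2l+2}\ge\frac1{2\lambda(8\lambda)^l\,l!}.$$

**Step 2: two priors.** Fix $k=2l+2$. Let $\pi_1$ and $\pi_0$ be the positive and negative parts of the signed measure with mass $2^{1-k}(-1)^{k-i}\binom ki$ at $i/k$, for $0\le i\le k$. These are probability measures on $[0,1]$. Let $c_n$ be the difference of their $n$th moments. The formula for $k$th finite differences gives $c_n=0$ for $n<k$ and $c_k>0$. Also $|c_n|\le1$ for all $n$.

In (D), the cells are the subgroups and $\varphi\equiv1$. In (C), take $l=0$, fix any $\gamma>0$, and use $J$ congruent cubes, where $J$ is the smallest $d$th power that is at least $\gamma N$. On each cube, let $\varphi$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior. In both settings $Q\varphi^k$ is a positive constant.

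Under prior $b\in\{0,1\}$, put $g=\epsilon\zeta_j\varphi$ on cell $j$, where the $\zeta_j$ are independent with law $\pi_b$ and
$$c_k\epsilon^k=\frac{\sqrt{k!}}{2\sqrt{\gamma N}}\Big(\frac\gamma{2C_0}\Big)^{k/2}.$$
Then $\epsilon\to0$. In (C), the Hölder norm of $g$ is $O(\epsilon J^{s/d})=O(N^{s/d-1/4})\to0$. So both priors are eventually supported on $\mathcal M_N$.

**Step 3: separation of the estimands.** Let $\bar Z_b$ be the mean of $Z_g$ under prior $b$. For bounded complex $\beta$, the value $Z_g(\beta)$ is a sum of $J$ independent terms, each varying by $O(\epsilon/J)$. By (S2),
$$\|Z_g-\bar Z_b\|_*=O_p(\epsilon/\sqrt J)=o_p(N^{-1/2}).$$
Lemma 3(b) gives $\tau_g^*=\Psi(\bar Z_b)+o_p(N^{-1/2})$ under prior $b$.

Moment matching gives $\|\bar Z_1-\bar Z_0\|_*=O(\epsilon^k)$. Both functions lie within $O(\epsilon)$ of the generating function at $g=0$. Applying Lemma 3(b) again,
$$\Psi(\bar Z_1)-\Psi(\bar Z_0)=h_kc_k\epsilon^k\,Q\varphi^k+O(\epsilon^{k+1}).$$
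Since $\sqrt{k!}\ge l!$,
$$\liminf_{N\to\infty}\sqrt N\{\Psi(\bar Z_1)-\Psi(\bar Z_0)\}\ge\frac{\sqrt\gamma}{8\lambda C_0}\Big(\frac\gamma{16\lambda C_0}\Big)^lQ\varphi^k.$$
We make the right side exceed $3t$ by choosing $l$ large in (D), or $\gamma$ large in (C).

**Step 4: reduction to independent data.** Consider the experiment that reveals $(X,Y(0),Y(1))$ for a Poisson$(2C_0N)$ number of independent candidates drawn from $Q$. It can simulate any $C_0$-bounded design. If the design asks for density $\rho'$, screen the candidates in turn and accept each with probability $\rho'(X)/C_0$. Then assign the treatment and reveal the corresponding outcome.

The number of candidates needed is a sum of $N$ independent geometric variables with mean $C_0$. So the supply suffices with probability tending to one, uniformly over designs and laws. Up to $o(1)$, the total variation distance between the two mixtures in the trial is thus at most the distance in the Poisson experiment.

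**Step 5: the mixtures are close.** In the Poisson experiment the cells are independent. Each contains $n\sim\mathrm{Poisson}(\bar n)$ candidates, where $\bar n=2C_0N/J$ is bounded. Relative to $g=0$, the mixture likelihood of one cell is
$$\mathcal L_b=\int\prod_{i\le n}\{1+\epsilon\zeta\varphi(X_i)Y_i(1)\}\,d\pi_b(\zeta)\ge(1-\epsilon)^n.$$
Under $g=0$, products of distinct $Y_i(1)$ are orthonormal given the covariates. Put $z=1/(1-\epsilon)$. The chi-squared divergence for one cell satisfies
$$\mathbb E_0\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le\sum_{r\ge k}c_r^2\epsilon^{2r}\,\mathbb E\Big[z^n\binom nr\Big]=e^{\bar n(z-1)}\sum_{r\ge k}\frac{c_r^2(z\bar n\epsilon^2)^r}{r!}=\{1+o(1)\}\frac{c_k^2(\bar n\epsilon^2)^k}{k!}.$$
By the choice of $\epsilon$,
$$J\,\frac{c_k^2(\bar n\epsilon^2)^k}{k!}=\frac14\Big(\frac{\gamma N}J\Big)^{k-1}\le\frac14.$$
The chi-squared divergence for all cells together is thus at most $e^{1/4}-1+o(1)$. The total variation distance is at most half its square root, which is eventually below $0.3$.

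Consider the test that compares $\check\tau$ with the midpoint of $\Psi(\bar Z_0)$ and $\Psi(\bar Z_1)$. Under one of the two priors, it errs with probability at least $0.35-o(1)$. By Step 3, an error implies $\sqrt N|\check\tau-\tau_g^*|>t$, outside an event of vanishing probability. The supremum over $\mathcal M_N$ is at least the average under that prior, which proves the theorem. ∎
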